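\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dec}{dec}

\title{Limits of Certified Robustness via Randomized Smoothing\\ over Tone Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing can certify any range of gamma corrections if the noise is wide enough. We show that this breaks down for chains of gamma corrections and brightness shifts. The noise may be any random non-decreasing tone curve that is independent of the input and rarely erases the image, and the certificate uses only a lower bound $p$ on the top class probability. For an image whose grey levels fill a compact interval, the certified radius has a ceiling independent of the noise. For strictly increasing noise this ceiling is $O(\log\frac1{1-p})$. For an image with $n$ grey levels every radius $R$ can be certified. However, for fixed $p$ and all large $R$, the number of output levels needed is a tower of exponentials in $R$ of height $(1+o(1))n$. We also classify finite families of complete analytic tone adjustments with no common fixed level: strictly increasing noise can certify arbitrary radii on all images exactly when their Lie algebra has dimension at most two.
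\end{abstract}

\section{Introduction}

Randomized smoothing \cite{lecuyer,cohen} gives robustness guarantees for a classifier without inspecting it. It is particularly well suited to photometric transformations, because they involve no interpolation and compose exactly. Li et al.\ \cite{tss} certified brightness together with contrast. Muravev and Petiushko \cite{mp} certified gamma correction by drawing the gamma factor from a Rayleigh distribution. They asked for smoothing distributions with adjustable variance, and suggested that asymmetric noise might avoid the known limitations of the method.

For a single parameter, widening the noise enlarges the certificate without limit. In image editing, though, gamma is one of several controls, and an image may be adjusted many times. We ask whether some choice of noise still gives an arbitrarily large certificate against such chains. We allow the noise to be any random non-decreasing tone curve, however wide or asymmetric. This includes every random composition of gamma, brightness, contrast, clipping and rounding.

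Our results concern noise that is independent of the input and rarely erases the image, and certificates computed from a lower bound $p$ on the top class probability. We prove the following.
\begin{itemize}
\item \emph{A ceiling.} If the grey levels of an image fill a compact interval, the radius certified against chains of gamma and brightness is bounded independently of the noise (Theorem~\ref{ceiling}, Corollary~\ref{three}).
\item \emph{A classification.} For complete analytic adjustments with no common fixed level, and strictly increasing noise, some image has a ceiling if and only if the adjustments generate a Lie algebra of dimension at least three (Theorem~\ref{class}).
\item \emph{A tower law.} For an image with $n$ grey levels, the number of output levels needed to certify a large radius against gamma and brightness is a tower of exponentials. At fixed $p$ its height is between $n-O(\sqrt n)$ and $n+2$ (Theorem~\ref{tower}). For gamma alone, height three suffices for every $n$.
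\end{itemize}

\section{Background}

Let $J$ be an open interval of intensities, usually $(0,1)$. An \emph{image} $x$ is a map from a set of pixels to $J$, and its values are its \emph{levels}. Colour channels count as separate pixels. A tone curve acts on $x$ by composition. A \emph{noise} is a jointly measurable random non-decreasing function $\beta:J\to\RR$ whose law does not depend on the input. Spaces of functions carry the $\sigma$-algebra generated by evaluations, and $\TV$ denotes total variation distance.

Given a measurable base classifier $f$, the smoothed classifier returns the most probable value of $f(\beta\circ x)$. One estimates a lower bound $p\in(\frac12,1)$ on the probability of this value. An attack $\gamma$ is then certified if the same class keeps probability above $\frac12$ at $\gamma\circ x$ for every $f$ consistent with the bound. This is the Neyman--Pearson certificate of \cite{cohen,tss,mp} with runner-up bound $1-p$. For Rayleigh smoothing it covers the gamma factors between $\sqrt{\log_2(1/p)}$ and $\sqrt{\log_2(1/(1-p))}$ \cite{mp}.

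A constant tone curve certifies every attack and is useless, so it must be excluded. We say that $\beta$ \emph{erases} $x$ if it is constant on the levels of $x$. When the levels fill an interval, its endpoints are ignored in this definition. A noise is \emph{informative} for $(x,p)$ if it erases $x$ with probability at most $(1-p)/2$. We put no other restriction on how much the noise distorts the image.

\section{Generalization of smoothing for chains of tone adjustments}

\begin{definition}
An \emph{adjustment} is a real-analytic vector field $X$ on $J$, with local flow $e^{tX}$. It is \emph{complete} if the flow exists for all times. Given adjustments $X_1,\dots,X_m$, an \emph{attack} is a chain
\[
\gamma=e^{t_kX_{i_k}}\circ\dots\circ e^{t_1X_{i_1}},
\]
and its \emph{size} is $|t_1|+\dots+|t_k|$. It is \emph{admissible} on a set of levels if their trajectories stay in $J$ throughout.
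\end{definition}

Gamma correction $u\mapsto u^{e^t}$, brightness $u\mapsto u+t$ and contrast $u\mapsto e^tu$ are the flows of the fields $u\log u$, $1$ and $u$. Admissible attacks never need clipping.

\begin{definition}
The \emph{certified radius} $\rad(\beta,x,p)$ is the supremum of all $R\ge0$ such that
\[
\PP(f(\beta\circ x)=c_A)\ge p\quad\Longrightarrow\quad \PP(f(\beta\circ\gamma\circ x)=c_A)>\tfrac12
\]
for every classifier $f$, every class $c_A$, and every attack $\gamma$ of size at most $R$ that is admissible on the levels of $x$.
\end{definition}

Let $\Lie$ be the Lie algebra generated by the adjustments under the bracket $[X,Y]=XY'-X'Y$. We call the adjustments \emph{rich near} a nondegenerate compact interval $K$ if there is a compact interval $K^+\subset J$, containing $K$ in its interior, such that $\Lie$ is dense in $C^r(K^+)$ for every $r$.

\begin{theorem}\label{ceiling}
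Let the adjustments be rich near $K$, and let $x$ be an image whose set of levels is $K$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $K$ and the adjustments, such that every strictly increasing noise satisfies
\begin{equation}\label{logbound}
\rad(\beta,x,p)\le C\log\frac{2}{1-p}\qquad\text{for all }p\in(\tfrac12,1).
\end{equation}
\item[(b)] For every $p\in(\frac12,1)$, the supremum of $\rad(\beta,x,p)$ over all informative noises is finite.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{A}. Like our other upper bounds on the radius, it produces a binary classifier whose smoothed prediction changes under the attack. A better analysis based on $p$ alone therefore cannot improve the certificate.

Richness fails for a single adjustment. The next theorem shows how few families escape the ceiling.

\begin{theorem}\label{class}
Suppose that the adjustments have no common zero in $J$.
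\begin{enumerate}
\item[(a)] If $\dim\Lie\le2$, then for every $R$ and every $p\in(\frac12,1)$ there is a strictly increasing noise with $\rad(\beta,x,p)\ge R$ for all images $x$.
\item[(b)] Suppose that $\dim\Lie=\infty$, or that $\dim\Lie\ge3$ and the adjustments are complete. Then there are an image $x$ and a constant $C$ such that \eqref{logbound} holds for every strictly increasing noise.
\end{enumerate}
\end{theorem}

For complete adjustments the two cases are exhaustive. The proof is in Appendix~\ref{B}.

\section{Gamma correction with brightness and contrast}

In this section $J=(0,1)$. We first let the noise take real values, and then restrict it to a colour channel of finite width.

\subsection{Idealized setting}

\begin{corollary}\label{three}
For chains of gamma and contrast, or of brightness and contrast, a suitable strictly increasing noise certifies any given radius at any given $p>\frac12$. For chains of gamma and brightness, with or without contrast, both conclusions of Theorem~\ref{ceiling} hold for every non-constant continuous image $x:[0,1]^2\to(0,1)$.
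\end{corollary}

\begin{proof}
We have $[u\log u,u]=-u$ and $[1,u]=1$, so Theorem~\ref{class}(a) applies to the first two pairs. Since $[1,Y]=Y'$, the algebra generated by gamma and brightness contains $1$ and all derivatives of $u\log u$. It thus contains all polynomials in $1/u$. These are dense in $C^r$ on every compact subinterval of $(0,1)$.
\end{proof}

With $N$ Monte Carlo samples and mistake probability $\alpha$, the Clopper--Pearson bound is at most $\alpha^{1/N}$. For a fixed image as above and fixed $\alpha$, the radius certified against gamma and brightness is therefore $O(\log N)$, uniformly over all strictly increasing noises.

\subsection{Finite colour channel}

Now let $x$ have exactly $n$ levels. Let $W(R)$ be the least $W$ for which some informative noise with values in $\{1,\dots,W\}$ has $\rad(\beta,x,p)\ge R$. Only the output of the noise is quantized here, and the attack is still computed exactly. Put $T_0(R)=R$ and $T_{j+1}(R)=2^{T_j(R)}$.

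\begin{theorem}\label{tower}
Let the adjustments be gamma and brightness, with or without contrast. Let $x$ have $n$ levels, let $p\in(\frac12,1)$, and put
\[
B=\Big\lceil\log_2\frac2{1-p}\Big\rceil,\qquad h=\big\lceil n-2\sqrt{nB}\,\big\rceil-2 .
\]
If $h\ge1$, then for all $R\ge R_0(x,p)$,
\[
T_h(R)\le W(R)\le T_{n+2}(R).
\]
\end{theorem}

The proof is in Appendix~\ref{C}. Asymptotically, each additional grey level costs one more exponential. Table~\ref{heights} lists some values. The upper bound also shows that Theorem~\ref{ceiling} cannot hold for an image with finitely many levels.

For comparison, consider gamma alone. Take $\beta(u)=\lceil Wu^b\rceil$ with $\log b$ uniform on $[-D,D]$, where $D=R/(p-\frac12)$. An attack of size at most $R$ changes the law of the exponent by at most $R/(2D)<p-\frac12$ in total variation. The levels of $x$ stay distinct once $W\ge\exp(C_xe^D)$. Hence $W(R)\le T_3(R)$ for large $R$, whatever $n\ge2$ is.

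\begin{table}[t]
\centering
\begin{tabular}{rrrr}
\toprule
Levels $n$ & $p$ & Lower height & Upper height\\
\midrule
64 & 0.750 & 35 & 66\\
64 & 0.999 & 9 & 66\\
254 & 0.750 & 197 & 256\\
254 & 0.999 & 147 & 256\\
\bottomrule
\end{tabular}
\caption{Tower heights from Theorem~\ref{tower}. An 8-bit image has at most 254 levels in $(0,1)$.}
\label{heights}
\end{table}

\section{Further research}

We have not estimated the constant in Theorem~\ref{ceiling} or the threshold $R_0$ in Theorem~\ref{tower}. Our results therefore do not show that the small radii used in experiments are out of reach. We also do not know whether the logarithm in \eqref{logbound} is optimal. Theorem~\ref{class} leaves open the case of incomplete adjustments with $\dim\Lie=3$.

The impossibility results use chains of many adjustments and worst-case base classifiers. They do not cover input-dependent noise, additive pixel noise, or classifiers made invariant by design. For example, replacing each level of a finite image by its rank defeats every attack considered here. It would be useful to know how little dependence on the input is enough to remove the ceiling.

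\section{Related work}

Smoothing over transformation parameters was developed in \cite{fischer,tss,mp}. It was extended to compositions of resolvable transformations in \cite{korzh}, and to surrogate models of other transformations in \cite{gsmooth}. Limitations for $\ell_p$ attacks, such as those in \cite{yang}, bound the radius in terms of the size of the noise and the dimension. Theorem~\ref{ceiling} involves no bound on the size of the noise. Nor does it follow from mutual singularity in infinite dimension, since there are laws on diffeomorphisms that are quasi-invariant under all smooth ones \cite{shav}.

The closest mathematical precedent for Theorem~\ref{ceiling} is OpenAI's proof that Thompson's group $F$ is nonamenable \cite{openai}; see also \cite{kimlodha,juschenko}. We take from it the recursive colouring by a Benyamini--Sternfeld map and the comparison of inner products. That argument uses maps that are exactly affine on prescribed intervals, which a non-affine analytic attack never is. The additional ingredient here is a colouring of arbitrary monotone functions that is stable under $C^2$-small distortions, uniformly in the depth of the recursion. The amplification in Lemma~\ref{amp} is the classical argument of Kesten \cite{kesten}.

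Lemma~\ref{osi} is a version of the order-statistics-indistinguishable sets of Gravin, Sun and Tang \cite{gst}. They also prove a tower lower bound, in terms of a distinguishing advantage that tends to zero. Theorem~\ref{tower} requires a test that succeeds with high probability, and we build one by encoding a message in the attacked image. The highest-differing-bit function comes from the stepping-up method of Erd\H{o}s, Hajnal and Rado \cite{ehr}. Related tower growth appears in Moore's work on F{\o}lner sets \cite{moore}. Appendix~\ref{D} is a quantitative form of the standard Chow--Rashevskii argument \cite{chow}.

\section{Conclusion}

We studied smoothing by informative, input-independent tone curves, with certificates based on the top class probability. Gamma correction can be certified jointly with contrast at any radius. Jointly with brightness, the radius has a ceiling on continuous images. On images with $n$ levels, large radii require a channel whose number of levels is a tower of height $(1+o(1))n$. Neither a larger variance nor an asymmetric distribution removes these limits.

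\appendix
\section*{Appendix}

\section{Proof of the ceiling}\label{A}

Let $V$ be the set of non-decreasing real functions on $[0,1]$. Let $V_M\subset V$ consist of those that are strictly increasing on the grid $\{0,\frac1M,\dots,1\}$. For a measure $\mu$ on functions, $\mu g$ denotes its image under $v\mapsto v\circ g$.

\begin{proof}[Proof of Theorem~\ref{ceiling}]
Identify $K$ with $[0,1]$ by an affine map. Let $G$ be the group of diffeomorphisms of $K$ given by admissible attacks that map $K$ onto itself. By Lemma~\ref{reach}(b), $G$ satisfies the hypothesis of Lemma~\ref{gap}. This gives $M$, $\theta$ and a finite set $S\subset G$, none of which depends on $\beta$ or $p$. Fix an attack representing each element of $S$.

Put $\rho=1-\theta^2/(8|S|)$, and let $k$ be the least integer with $\rho^k\le(1-p)/2$. Then $\rho^k<\frac14$ and $k=O(\log\frac2{1-p})$. Let $\mu$ be the law of $\beta|_K$. Every point of $K$ is a level of $x$, so a classifier can read the function $v$ from the image $v\circ x$.

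(a) Apply Lemma~\ref{amp} with $V_0=V_M$ and $\mu'=\mu$. It gives a product $w$ of at most $k$ elements of $S$ and a set $E$. Let $f(v\circ x)=c_A$ if $v\notin E$, and $c_B$ otherwise. The class $c_A$ has probability at least $1-\rho^k\ge p$ at $x$, and at most $\rho^k$ at $w\circ x$. The size of $w$ is $O(k)$.

(b) Choose $M'$ so large that $v\circ w\in V_M$ for all $v\in V_{M'}$ and all products $w$ of at most $k$ elements of $S$. Apply Lemma~\ref{ladder}(a) to a sufficiently fine grid in $K$, chosen independently of $\beta$, and average over $\beta$. This gives grid points $y_0<\dots<y_{M'}$ on which $\beta$ is either constant or strictly increasing with probability at least $\frac34$. By Lemma~\ref{reach}(a), there is an attack $\gamma_0$ with $\gamma_0(i/M')=y_i$ whose size is bounded independently of $\beta$. It is admissible on $K$, because flows preserve order.

Let $\mu'$ be the restriction to $V_{M'}$ of the law of $\beta\circ\gamma_0|_K$. Take $w$ and $E$ from Lemma~\ref{amp}. Let $f(v\circ x)=c_A$ if $v\notin E$ and $v$ does not erase $x$, and $c_B$ otherwise. At $x$, the class $c_A$ has probability at least $1-\rho^k-(1-p)/2\ge p$. At $\gamma_0\circ w\circ x$ it has probability at most $\frac14+\rho^k<\frac12$.
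\end{proof}

\begin{lemma}\label{gap}
Let $G$ be a set of increasing $C^2$ diffeomorphisms of $[0,1]$ whose $C^2$ closure contains all smooth increasing diffeomorphisms. There are $M$, $\theta>0$ and a finite set $S\subset G$ such that every probability measure $\mu$ on $V_M$ satisfies $\max_{s\in S}\TV(\mu,\mu s)\ge\theta$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the closed unit ball of $\ell_2$. By the theorem of Benyamini and Sternfeld \cite{bs}, there are $L\ge1$, $\kappa\in(0,1]$ and an $L$-Lipschitz map $\Phi:\mathbb B\to\mathbb B$ with $\|\Phi(z)-z\|\ge\kappa$ for all $z$. Put
\[
\theta=\frac{\kappa^2}{32L^2},\qquad \lambda=\frac{\theta}{32},\qquad\text{so that}\quad 8\lambda L\le\tfrac12 .
\]
For a closed interval $I$, let $a_I$ be the increasing affine map of $[0,1]$ onto $I$. Write $v_I=v\circ a_I$ and $\osc v=v(1)-v(0)$.

A \emph{child} of $[0,1]$ is the random interval $I=[u,u+\lambda u']$. Here $u$ and $u'$ are independent, with smooth densities supported in $[\frac14,\frac12]$ and $[\frac12,1]$, and the density of $u$ is at most $8$. A child of another interval $H$ is $a_H(I)$. Two independent children of the same interval meet with probability at most $16\lambda$. Also,
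\begin{equation}\label{osc}
\EE\osc v_I\le8\int_{1/4}^{1/2}\big(v(u+\lambda)-v(u)\big)\,du\le8\lambda\osc v .
\end{equation}

\emph{1) The colouring.} Fix $\tau>0$. Define $z_0=0$ and
\begin{equation}\label{rec}
z_{j+1}(v)=\EE\big[\mathbf 1\{\osc v_I>\tau\}\,\Phi(z_j(v_I))\big]\in\mathbb B .
\end{equation}
The endpoints of $I$ are almost surely continuity points of $v$. So $v$ may be replaced here by its right-continuous version, and $z_j$ is measurable. Markov's inequality, \eqref{osc} and induction give
\[
\|z_{j+1}(v)-z_j(v)\|\le(8\lambda L)^j\,8\lambda\osc(v)/\tau .
\]
Hence $z_j$ converges pointwise to a function $z$, and \eqref{rec} holds with $z$ on both sides.

\emph{2) Stability.} For an increasing $C^2$ diffeomorphism $g$ of $[0,1]$, put $\dis g=\max|g''/g'|$. We claim that
\begin{equation}\label{stable}
\|z(v\circ g)-z(v)\|\le2C_0\dis g\qquad\text{whenever }\dis g\le1,
\end{equation}
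where $C_0$ does not depend on $v$ or $\tau$.

Since $g'=1$ somewhere, we have $|\log g'|\le\dis g$, and so $\|g-\id\|_{C^1}=O(\dis g)$. The two endpoints of a child $I$ have a smooth, compactly supported joint density. The densities of $g(I)$ and $I$ therefore differ by at most $C_0\dis g$ in $L^1$, for a suitable constant $C_0$. Furthermore,
\begin{equation}\label{renorm}
(v\circ g)_I=v_{g(I)}\circ g^I,\qquad g^I=a_{g(I)}^{-1}\circ g\circ a_I,\qquad \dis g^I=|I|\max_I|g''/g'| .
\end{equation}
Assume \eqref{stable} for $z_j$, and substitute \eqref{renorm} into the formula for $z_{j+1}(v\circ g)$. Dropping $g^I$ leaves the indicator unchanged, and changes the mean by at most $L\cdot2C_0\lambda\dis g\le C_0\dis g$. Replacing the law of $g(I)$ by that of $I$ changes it by at most another $C_0\dis g$. This proves \eqref{stable} for $z_{j+1}$, and hence for $z$.

The law of a child of $H$ depends continuously on $H$ in total variation. By \eqref{rec}, the map $H\mapsto z(v_H)$ is therefore continuous, uniformly in $v$ and $\tau$.

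\emph{3) An inequality for pairs of intervals.} Suppose that $\osc v_H>\tau$ for every interval $H$ of length at least $\lambda^2/4$. Put $c_H=\Phi(z(v_H))$. Let $I,I'$ be independent children of $[0,1]$. Given them, let $H,H'$ be independent children of $I$. Then $z(v)=\EE c_I$ and $z(v_I)=\EE[c_H\mid I]$, so
\[
\kappa\le\|\Phi(z(v))-z(v)\|=\big\|\EE[\Phi(z(v))-\Phi(z(v_I))]\big\|\le L\big(\EE\|z(v_I)-z(v)\|^2\big)^{1/2}.
\]
Expanding the square gives
\[
\EE\langle c_H,c_{H'}\rangle-2\,\EE\langle c_H,c_{I'}\rangle+\EE\langle c_I,c_{I'}\rangle\ge32\theta .
\]
Let $(\sigma,P_1,P_2)$ equal $(1,H,H')$, $(-1,H,I')$ or $(1,I,I')$ with probabilities $\frac14,\frac12,\frac14$. Then
\begin{equation}\label{signed}
\EE\sigma=0,\qquad \EE\,\sigma\langle c_{P_1},c_{P_2}\rangle\ge8\theta .
\end{equation}
The intervals $P_1,P_2\subset(0,1)$ meet with probability at most $16\lambda=\theta/2$.

\emph{4) Moving each pair to a fixed position.} Put $A_1=[\frac15,\frac25]$, $A_2=[\frac35,\frac45]$ and
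\[
\varphi(v)=\big\langle\Phi(z(v_{A_1})),\Phi(z(v_{A_2}))\big\rangle\in[-1,1].
\]
Given two disjoint closed intervals in $(0,1)$, some smooth increasing diffeomorphism of $[0,1]$ maps $A_1$ and $A_2$ affinely onto them. Approximate it in $C^2$ by $s\in G$. Then $s(A_1)$ and $s(A_2)$ are close to the given intervals, and $\dis s^{A_1}$ and $\dis s^{A_2}$ are small. By step 2, we can choose $s$ and a neighbourhood of the given pair so that
\[
|\varphi(v\circ s)-\langle c_{P_1},c_{P_2}\rangle|\le\theta
\]
for all pairs $(P_1,P_2)$ in the neighbourhood, all $v$ and all $\tau$.

Finitely many such neighbourhoods contain the random pair with probability at least $1-\theta$. Let $S$ be the corresponding finite subset of $G$. Assign to each pair the element $s$ of the first neighbourhood that contains it, or a fixed element of $S$ if there is none. For $v$ as in step 3, \eqref{signed} gives
\[
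\EE\,\sigma\varphi(v\circ s)\ge8\theta-\theta-2\theta=5\theta .
\]

Take $M\ge8/\lambda^2$, so that every interval of length $\lambda^2/4$ contains a grid cell. Given $\mu$ on $V_M$, choose $\tau$ so small that the assumption of step 3 fails with $\mu$-probability at most $\theta$. Let $v\sim\mu$ be independent of $(\sigma,s)$. Since $\EE\sigma=0$,
\[
\EE\,\sigma\big(\varphi(v\circ s)-\varphi(v)\big)\ge5\theta(1-\theta)-\theta\ge2\theta .
\]
The left side is at most $2\max_{s\in S}\TV(\mu,\mu s)$.
\end{proof}

\begin{lemma}\label{amp}
Let a group act measurably on the right on a measurable space. Let $S$ be a finite subset of the group and $V_0$ a measurable set. Suppose that every probability measure $\mu_0$ on $V_0$ satisfies $\max_{s\in S}\TV(\mu_0,\mu_0s)\ge\theta$. Let $\mu,\mu'$ be measures of mass at most $1$, and suppose that $\mu'w$ is concentrated on $V_0$ for all products $w$ of at most $k$ elements of $S$. Then for one such $w$ and some measurable set $E$,
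\[
\mu(E)+(\mu'w)(E^c)\le\rho^k,\qquad\text{where }\rho=1-\theta^2/(8|S|).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a sum, with positive summable weights, of all translates of $\mu+\mu'$ under the group generated by $S$. This measure is quasi-invariant. The operators
\[
(U_g\xi)(v)=\xi(vg^{-1})\Big(\frac{d(\nu g)}{d\nu}(v)\Big)^{1/2}
\]
are unitary on $L^2(\nu)$ and satisfy $|U_g\xi|^2\nu=(|\xi|^2\nu)g$.

Let $\xi$ be a unit vector supported on $V_0$. By Cauchy--Schwarz, some $s\in S$ has
\[
\|U_s\xi-\xi\|\ge\TV(|\xi|^2\nu,|U_s\xi|^2\nu)\ge\theta .
\]
The parallelogram law gives $\|\frac12(\xi+U_s\xi)\|\le1-\theta^2/8$ for this $s$. Hence the operator $P=\frac1{|S|}\sum_{s\in S}\frac12(1+U_s)$ satisfies $\|P\xi\|\le\rho$.

Put $\xi'=\sqrt{d\mu'/d\nu}$. The vectors $P^j\xi'$ with $j\le k$ are supported on $V_0$, so $\|P^k\xi'\|\le\rho^k$. Also, $P^k\xi'$ is an average of the functions $\sqrt{b_w}$, where $b_w=d(\mu'w)/d\nu$. With $a=d\mu/d\nu$, it follows that some $w$ satisfies
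\[
\int\min(a,b_w)\,d\nu\le\int\sqrt{ab_w}\,d\nu\le\rho^k .
\]
Take $E=\{b_w>a\}$.
\end{proof}

\section{Proof of the classification}\label{B}

\begin{proof}[Proof of Theorem~\ref{class}]
\emph{1) Dimension at most two.} Commuting analytic fields on an interval are proportional. So $\Lie$ is spanned either by one field $X$, or by two fields with $[X,Y]=X$. In both cases $X$ has no zero. In the second case, at a zero of $X$ we would have $Y\ne0$, and $XY'-X'Y$ would vanish to lower order than $X$.

In the coordinate $\chi(u)=\int du/X(u)$, all fields of $\Lie$ are affine. An attack of size at most $R$ thus satisfies $\chi\circ\gamma=a\chi+b$, where $|\log a|$ and $|b|$ are bounded in terms of $R$. Let
\[
\beta=e^{\zeta_1}(\chi+e^{\zeta_2}),
\]
with $\zeta_1,\zeta_2$ independent and uniform on $[D,2D]$. For large $D$, the curve $\beta\circ\gamma$ has the same form, with parameters $\zeta_1+\log a$ and $\log(e^{\zeta_2}+b)-\log a$. These changes of variable have bounded displacement, and their derivatives tend uniformly to $1$ as $D\to\infty$. The total variation distance between the two laws therefore tends to $0$, uniformly over the attacks. Choose $D$ so that it is below $p-\frac12$.

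\emph{2) Infinite dimension.} By Theorem~\ref{ceiling} it suffices to show that the adjustments are rich near some interval. Fix $u_0\in J$. An analytic field is determined by its Taylor series at $u_0$, so $\Lie$ contains fields that vanish there to arbitrarily high finite order. Bracketing with an adjustment that is nonzero at $u_0$ lowers a positive order by one. Hence every order occurs.

Rescale a field with a simple zero at $u_0$ and linearize it. This gives a local analytic coordinate $u$ in which $u_0=0$ and $\Lie$ contains the field $u$. Let $K^+$ be a compact interval around $0$ in this chart.

Let $\Lambda$ be a continuous linear functional on $C^r(K^+)$ that annihilates $\Lie$. For $Y\in\Lie$, the function $\psi(t)=\Lambda(u\mapsto Y(tu))$ is analytic near $[0,1]$. Since $uY'=[u,Y]+Y\in\Lie$, we have $(t\,d/dt)^j\psi(1)=0$ for all $j\ge0$. Thus $\psi\equiv0$. If $Y$ vanishes to order exactly $j$, the $j$th derivative of $\psi$ at $t=0$ gives $\Lambda(u^j)=0$. Polynomials are dense, so $\Lambda=0$. By Hahn--Banach, $\Lie$ is dense in $C^r(K^+)$.

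\emph{3) Finite dimension at least three.} By Lie's classification \cite[Chapter~2]{olver}, a finite-dimensional Lie algebra of analytic fields on an interval with no common zero has dimension at most three. In dimension three it is isomorphic to $\mathfrak{sl}_2(\RR)$.

The fields that vanish at $u\in J$ form a two-dimensional subalgebra, which is the stabilizer of a unique point $\pi(u)\in\RR P^1$. Complete flows act on $\Lie$ by inner automorphisms. So $\pi$ intertwines each attack with an element of $\mathrm{PSL}_2(\RR)$. Every element occurs, because the adjustments generate $\Lie$.

For a strictly increasing $v:J\to\RR$, let $q$ be the first rational, in a fixed enumeration, with $\inf v<q<\sup v$. Put $t(v)=\sup\{u:v(u)\le q\}\in J$. This map is measurable, and $t(v\circ\gamma)=\gamma^{-1}(t(v))$.

Take three disjoint arcs $A_i\subset\RR P^1$, and attacks $s_i$ such that $s_i^{-1}$ sends the complement of $A_i$ into $A_i$. For any law $\mu$ of $v$, one of the events $\{\pi(t(v))\in A_i\}$ has probability at most $\frac13$. Under $\mu s_i$ the same event has probability at least $\frac23$. Lemma~\ref{amp} therefore applies to strictly increasing functions on $J$, with $\theta=\frac13$. For an image whose set of levels is $J$, we conclude as in Theorem~\ref{ceiling}(a).
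\end{proof}

\section{Proof of the tower law}\label{C}

Write $[N]=\{1,\dots,N\}$. For integers $a,b\ge0$, let $\delta(a,b)$ be the least $j\ge0$ with $\lfloor a/2^j\rfloor=\lfloor b/2^j\rfloor$. We use three elementary facts.
\begin{itemize}
\item If $a\le b\le c$, then $\delta(a,c)=\max(\delta(a,b),\delta(b,c))$. In particular, $\delta(\cdot,c)$ is monotone on each side of $c$.
\item If $a<b<c$, then $\delta(a,b)\ne\delta(b,c)$.
\item If $a,b\le W$ and $W\ge1$, then $\delta(a,b)\le\ell(W):=\lfloor\log_2W\rfloor+1$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{tower}]
\emph{1) Upper bound.} For $0<u<u'<1$, we have $u'^a-u^a\ge(u'-u)^a$ if $a\ge1$, and $u'^a-u^a\ge a(u'-u)$ if $0<a\le1$. So running gamma for time $t$ multiplies $1+\log\frac1{u'-u}$ by at most $e^{|t|}$. The same holds for brightness and contrast. After an attack of size at most $R$, all gaps between levels are thus at least $1/N$, where $N=\lceil\exp(C_xe^R)\rceil$.

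Take $H:[N]\to[W]$ from Lemma~\ref{osi} with $\varepsilon=(p-\frac12)/2$, and put $\beta(u)=H(\lceil Nu\rceil)$. This noise never erases $x$, and the laws of $\beta\circ x$ and $\beta\circ\gamma\circ x$ are within $\varepsilon$ in total variation. Finally, $W\le T_{n-1}(CN)\le T_{n+2}(R)$ for large $R$.

\emph{2) Encoding a message.} For the lower bound, let the noise take values in $[W]$. Put $s=\lceil\sqrt{n/B}\,\rceil$. Since $h\ge1$, we have $s\ge2$. Call the multiples of $s$ in $[n]$ \emph{message indices}, and the others \emph{reference indices}. Put
\[
k=n-\lfloor n/s\rfloor-(s-1)B-1 .
\]
Then $k\ge n-2\sqrt{nB}-1$, so $k\ge h+1$. Let $\Lambda$ be the result of applying $\ell$ to $W$ $k$ times.

Take $N$ and the random $n$-element set $A\subset[N]$ from Lemma~\ref{ladder}(b), with this $k$ and $\varepsilon=\frac18$. Fix a compact interval $K\subset(0,1)$ containing the levels of $x$, and divide it into $N$ cells of length $2d$. Independently choose a uniform point in the left half of each cell. Let $y_1<\dots<y_n$ be the points whose cells belong to $A$. Put
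\[
\eta=\frac{d}{2^{k+3}B\Lambda}.
\]
A message is a string $b$ of $B$ bits, indexed modulo $B$. To encode it, move $y_{qs}$ to $y_{qs-1}+\eta$ for every message index $qs$ with $b_{q\bmod B}=0$. The resulting tuple $y^b$ is increasing, lies in $[y_1,y_n]$, and has all gaps at least $\eta$.

\emph{3) The decoder.} Its input is a non-decreasing tuple $(v_1,\dots,v_n)\in[W]^n$. It maintains a \emph{window}, initially the list of all reference indices, and a function on integers, initially $F_0=\id$.

In round $j=1,\dots,k$, let $i_1<i_2<i_3$ be the first three indices of the window. If
\[
\delta\big(F_{j-1}(v_{i_1}),F_{j-1}(v_{i_2})\big)<\delta\big(F_{j-1}(v_{i_2}),F_{j-1}(v_{i_3})\big),
\]
the decoder removes the first index of the window. Otherwise it removes the last. Writing $r_j$ for the removed index, it sets
\[
F_j(a)=\delta\big(F_{j-1}(a),F_{j-1}(v_{r_j})\big).
\]
The final window consists of $(s-1)B+1$ consecutive reference indices. Exactly $B$ consecutive message indices $qs$ lie between its ends. For each of them, the decoder outputs $0$ in position $q\bmod B$ if $F_k(v_{qs})=F_k(v_{qs-1})$, and $1$ otherwise. Call the output $\dec(v)$.

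\emph{4) Correctness.} We claim that for every fixed non-decreasing $\beta:J\to[W]$ and every message $b$,
\begin{equation}\label{decode}
\PP_y\big(\beta(y^b)\text{ is constant, or }\dec(\beta(y^b))=b\big)\ge\tfrac34 .
\end{equation}
By Lemma~\ref{ladder}(b), one of two things holds with probability at least $\frac78$. Either $\beta(y)$ is constant, and then so is $\beta(y^b)$. Or $w_0(i)=\beta(y_i)$ begins a sequence of strictly monotone functions $w_0,\dots,w_k$ on $[n]$ that satisfy \eqref{lad}.

In the second case we show by induction that $F_j(\beta(y_i))=w_j(i)$ for all $i$ between the ends of the window after round $j$, the ends included. By \eqref{lad}, the inequality tested in round $j$ holds exactly when $w_j$ is increasing. So $r_j$ is the end of the window at which $w_j$ is smallest, and
\[
F_j(\beta(y_i))=\max(w_j(i),w_j(r_j))=w_j(i).
\]
Since $w_k$ is injective, every bit equal to $1$ is decoded correctly.

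Now consider the bits equal to $0$. Fix one of the $2^k$ sequences of choices between first and last. It determines $r_1,\dots,r_k$, and it makes $F_k$ depend only on the points $y_{r_j}$. Let $K_0=K$, and let $K_j$ be the part of $K_{j-1}$ on the window's side of $y_{r_j}$, including this point. By induction, $F_j\circ\beta$ is monotone on $K_j$. Indeed, $F_{j-1}\circ\beta$ is monotone there and stays on one side of its value at the endpoint $y_{r_j}$.

The function $F_k\circ\beta$ takes values in $\{0,\dots,\Lambda\}$, so it has at most $\Lambda$ jumps in $K_k$. Condition on $A$ and on the points $y_{r_j}$. Each of the $B$ points $y_{qs-1}$ used for the output is then uniform on an interval of length $d$. The values of $F_k\circ\beta$ at $y_{qs-1}$ and $y_{qs-1}+\eta$ therefore differ with probability at most $\Lambda\eta/d$. A union bound gives a total error of at most $2^kB\Lambda\eta/d=\frac18$. This proves \eqref{decode}.

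\emph{5) The attack.} Let $\beta$ be an informative noise. Identify an image $v\circ x$ with the tuple of values of $v$ at the levels of $x$. Some message $b$ satisfies
\[
\PP(\dec(\beta\circ x)=b)\le2^{-B}\le(1-p)/2 .
\]
Let $f$ return $c_A$ on non-constant tuples that do not decode to $b$, and $c_B$ otherwise. Then $c_A$ has probability at least $p$ at $x$.

Averaging \eqref{decode} over $\beta$ gives a fixed tuple $y^b$ at which $c_A$ has probability at most $\frac14$. The adjustments are rich near $K$ by the proof of Corollary~\ref{three}. By Lemma~\ref{reach}(a), an attack of size at most $C\Lambda^C$ takes the levels of $x$ to $y^b$, where $C=C(x,p)$. Hence
\[
\rad(\beta,x,p)\le C\Lambda^C .
\]
If the radius is at least $R$ and $R$ is large, this forces $\Lambda\ge3$ and $2^{\Lambda-2}\ge R$. Whenever $\ell(a)\ge3$, we have $a-2\ge2^{\ell(a)-1}-2\ge2^{\ell(a)-2}$. Applying this $k$ times gives
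\[
W\ge T_k(\Lambda-2)\ge T_{k-1}(R)\ge T_h(R).\qedhere
\]
\end{proof}

The next construction is that of \cite{gst}, in the form we need.

\begin{lemma}\label{osi}
For all $n$ and $\varepsilon>0$ there is $C$ with the following property. For every $N$ there is a random strictly increasing map $H:[N]\to[W]$, with $W\le T_{n-1}(CN)$, such that the laws of $(H(i_1),\dots,H(i_n))$ over all $i_1<\dots<i_n$ are pairwise within $\varepsilon$ in total variation.
\end{lemma}

\begin{proof}
For $n=1$, take $H(i)=i+U$ with $U$ uniform on $[\lceil N/\varepsilon\rceil]$.

For $n>1$, let $H':[N]\to[W']$ work for $n-1$ and $\varepsilon/2$, and fix an integer $Q\ge\max(2,8n/\varepsilon)$. Given $H'$, take independent uniform variables $U\in[Q^{W'+1}]$ and $Z_i\in[Q^{H'(i)}]$. Put
\[
H(i)=U+Z_1+\dots+Z_i .
\]
Condition on $H'$ and on all $Z_i$ other than $Z_{i_2},\dots,Z_{i_n}$. The variables $H(i_1)$ and $H(i_j)-H(i_{j-1})$ are then the independent variables $U$ and $Z_{i_j}$, each shifted by at most a fraction $2/Q$ of its range. Their joint law is thus within $2n/Q$ of the law of $(U,Z_{i_2},\dots,Z_{i_n})$. The latter is obtained from the law of $(H'(i_2),\dots,H'(i_n))$ by a fixed Markov kernel. So any two tuples give laws within $\varepsilon/2+4n/Q\le\varepsilon$. The bound on $W$ follows from $H\le2Q^{W'+1}$.
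\end{proof}

\begin{lemma}\label{ladder}
Let $M\ge2$, $k\ge1$ and $\varepsilon>0$. For each of the following statements there are $N$ and a random $M$-element set $A\subset[N]$ for which it holds.
\begin{enumerate}
\item[(a)] For every non-decreasing $w_0:[N]\to\RR$, with probability at least $1-\varepsilon$, the function $w_0$ is constant or strictly increasing on $A$.
\item[(b)] For every non-decreasing $w_0:[N]\to\mathbb Z_{\ge0}$, with probability at least $1-\varepsilon$, one of two alternatives holds. Either $w_0$ is constant on $A$. Or it is strictly increasing on $A$, and there are strictly monotone $w_1,\dots,w_k:A\to\mathbb Z_{\ge0}$ with
\begin{equation}\label{lad}
\delta(w_{j-1}(a),w_{j-1}(b))=\max(w_j(a),w_j(b))\qquad(a\ne b\in A,\ 1\le j\le k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $H:[M]\to[N]$ from Lemma~\ref{osi}, with $n=2$ and error $\varepsilon/M$, and let $A$ be its range. Put $v=w_0\circ H$. The event $\{v_1=v_M\}$ is contained in $\{v_i=v_{i+1}\}$, and their probabilities differ by at most $\varepsilon/M$. Sum over $i$.

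(b) We describe one step. Let $w_{j-1}$ be a fixed strictly monotone function on a sufficiently large finite ordered set. Take a map $H$ from $[M+2]$ into this set by Lemma~\ref{osi}, with $n=3$ and error $\varepsilon'$. Put $v=w_{j-1}\circ H$, and let $E_{abc}$ be the event $\delta(v_a,v_b)<\delta(v_b,v_c)$. For $a<b<c<e$,
\[
E_{abc}\subset E_{abe}\supset E_{ace}\subset E_{bce}.
\]
The probabilities of these events differ pairwise by at most $\varepsilon'$. So the symmetric difference of $E_{abc}$ and $E_{bce}$ has probability at most $3\varepsilon'$.

Neighbouring terms of the sequence $\delta(v_a,v_{a+1})$ are distinct. With probability at least $1-3M\varepsilon'$, this sequence is therefore strictly monotone. For $2\le a\le M+1$, put $w_j(H(a))=\delta(v_{a-1},v_a)$ if it increases, and $w_j(H(a))=\delta(v_a,v_{a+1})$ if it decreases. Then $w_j$ is strictly monotone, and \eqref{lad} holds for this $j$ on these $M$ points.

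Apply (a), and then apply this step $k$ times with independent randomness. Choose the sizes of the nested sets backwards from $M$, and allow error $\varepsilon/(k+1)$ at each stage. Relations already obtained persist on subsets, and the law of the final set does not depend on $w_0$.
\end{proof}

\section{Tone curves reachable by attacks}\label{D}

\begin{lemma}\label{reach}
Let the adjustments be rich near $K$.
\begin{enumerate}
\item[(a)] For each $n$ there is $C$ with the following property. If $x$ and $y$ are increasing $n$-tuples in $K$ with all gaps at least $\eta\in(0,\frac12]$, then an admissible attack of size at most $C\eta^{-C}$ maps $x$ to $y$.
\item[(b)] Every smooth increasing diffeomorphism of $K$ is a $C^2$ limit of admissible attacks that map $K$ onto itself.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be an iterated bracket of $d$ adjustments. The corresponding iterated commutator of flows, with times $t_1,\dots,t_d$, is smooth in all variables and equals the identity if some $t_i=0$. By the commutator formula, it equals $\id+t_1\cdots t_d(\pm Y+O(\max_i|t_i|))$ in $C^2$ on compact sets. Take $|t_i|=|t|^{1/d}$, with a suitable sign for $t_1$. Linear combinations of brackets are handled by composing such chains.

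So for every $Y\in\Lie$ there are $\alpha>0$ and attacks $w_Y(t)$, defined for small $t$, continuous in $t$ and admissible on $K^+$. They have size $O(|t|^\alpha)$ and satisfy
\begin{equation}\label{word}
\|w_Y(t)-\id-tY\|_{C^2(K^+)}=O(|t|^{1+\alpha}).
\end{equation}

(a) Choose $Y_1,\dots,Y_n\in\Lie$ close in $C^n(K^+)$ to $1,u,\dots,u^{n-1}$. For the monomials, the matrix of divided differences $(Y_j[x_1,\dots,x_i])_{i,j}$ is unitriangular with bounded entries. We may therefore assume that its determinant is at least $\frac12$ for all tuples in $K^+$. The matrix $Z=(Y_j(x_i))_{i,j}$ then has determinant at least $\frac12\prod_{i<j}(x_j-x_i)$. Hence $\|Z^{-1}\|\le D:=C\eta^{-n^2}$.

By \eqref{word}, the attack $w_{Y_n}(t_n)\circ\dots\circ w_{Y_1}(t_1)$ maps $x$ to $x+Zt+e(t)$, where $e$ is continuous and $|e(t)|\le C|t|^{1+\alpha}$. Suppose that $r:=2D|y-x|$ is at most $cD^{-1/\alpha}$, for a small constant $c$. Then the map
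\[
t\mapsto Z^{-1}(y-x-e(t))
\]
sends the ball of radius $r$ into itself. Brouwer's theorem gives a fixed point. It defines an attack of bounded size that maps $x$ exactly to $y$, with $|t|\le2D|y-x|$.

For general $x$ and $y$, all tuples on the segment between them have gaps at least $\eta$. Divide the segment into $O(D^{1+1/\alpha})$ pieces and apply this step to each.

(b) For a smooth increasing diffeomorphism $g$ of $K$, the path $(1-t)\id+tg$ is the flow of a smooth time-dependent field $Z_t$ on $K$. Extend $Z_t$ smoothly to $K^+$. Given $\varepsilon>0$, choose $Y_t\in\Lie$, taking finitely many values, with $\|Y_t-Z_t\|_{C^2(K^+)}\le\varepsilon$. Compose the attacks $w_{Y_{j/N}}(1/N)$ for $j=0,\dots,N-1$.

By \eqref{word}, the value and the first two derivatives of the partial compositions follow Euler's scheme for the system
\[
\dot u=Z_t(u),\qquad \dot u_1=Z_t'(u)u_1,\qquad \dot u_2=Z_t''(u)u_1^2+Z_t'(u)u_2 .
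\]
The error per step is $O(\varepsilon+o(1))/N$ as $N\to\infty$. By the discrete Gronwall inequality, for small $\varepsilon$ and large $N$ the iterates of $K$ stay in $K^+$, and the composition is within $O(\varepsilon)$ of $g$ in $C^2(K)$.

Finally, use the local step of (a), with $n=2$, to return the images of the endpoints of $K$ exactly to those endpoints. This correction has $|t|=O(\varepsilon)$, so by \eqref{word} it is within $O(\varepsilon)$ of the identity in $C^2$.
\end{proof}

\end{document}
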